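# Recovering Fold Changes from Compositional Counts in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust differential abundance (RDB) test tolerates zero counts because it works with mean proportions. We ask what mean proportions, and read counts more generally, reveal about absolute changes when individuals differ. We assume that the two populations differ by one fold change per component, and we give the baseline distribution no parametric form. If fold changes are unrestricted, a set of components can be the unchanged set exactly when it carries at most half of the $\ell_1$ distance between the two mean compositions. Counts reveal far more. Suppose that most components are unchanged, that fold changes lie in $[1/\lambda,\lambda]$, and that a co-occurrence condition holds. Then the distributions of $N$ reads per sample determine every log fold change up to order $\sqrt N\theta^{2N}$, where $\theta=(\sqrt\lambda-1)/(\sqrt\lambda+1)$, however numerous or rare the components are. This order is exact if there are at least seven components and the co-occurrence constant is at most $1/6$. Given known bounds on the model class, including its coefficients of variation and mean proportions, an iterative reweighting test controls the family-wise error rate in finite samples. Over sufficiently broad classes, its detection threshold has the minimax order once the depth exceeds a multiple of the log sample size.

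## 1 Introduction

Differential abundance analysis seeks the components whose absolute abundance differs between two populations, although sequencing reports only proportions. Log-ratios remove the unknown total, but they are undefined at zero counts. Wang (2023) avoids them by defining a reference set on which the two vectors of mean proportions are proportional. With infinitely many samples, the RDB test finds this set whenever it contains most components.

Wang (2023) describes the resulting hypothesis as roughly equivalent to the one on absolute abundance, provided that the reference components are unchanged. The equivalence is exact if all individuals in a population have the same composition. Otherwise a growing component dilutes the others by a different amount in each individual, and averaging can make unchanged components look differential. This raises two questions. What do mean proportions determine in a heterogeneous population? How many reads per sample does it take to recover what they miss?

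We answer both questions in a multiplicative model with a nonparametric baseline. Mean proportions impose exactly one restriction: the changed components must carry at least half of the $\ell_1$ distance between the two means (Theorem 1). A few reads per sample nevertheless determine the fold changes almost completely. With a majority of unchanged components, bounded fold changes and a co-occurrence condition, the remaining ambiguity is of order at most $\sqrt N\theta^{2N}$, and this order is attained (Theorem 2). The bound does not involve the number of components or their abundances. It therefore covers data in which nearly all counts are zero.

The upper bound comes from an iteration that starts at the ratio of mean proportions used by the RDB test. Each later step reweights the samples by a polynomial that can be estimated without bias from the reads. Under a second moment condition, its sample version has a finite-sample error bound and yields a test with family-wise error rate (FWER) control (Theorem 3). The components may be strongly dependent, and any minority of them may be differential. Theorem 4 gives lower bounds that match in the regimes listed in Section 3.4.

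## 2 Model and Reference-based Hypothesis

### 2.1 Model and Notation

Products and quotients of vectors are entrywise, and $[d]=\{1,\ldots,d\}$. Let $A$ be the absolute abundance vector in population 2. We assume that absolute abundance in population 1 has the distribution of $\rho A$, where $\rho\in(0,\infty)^d$ is the vector of fold changes. The compositions in populations 2 and 1 are then distributed as
$$
P\sim\Pi\qquad\text{and}\qquad P^\rho=\frac{\rho P}{\langle\rho,P\rangle}. \tag{1}
$$
The law $\Pi$ is unknown and may put mass on the boundary of the simplex. We call $(\rho,\Pi)$ a model. The log-normal simulations without covariates in Wang (2023) have this form, with fold changes in $[1/5,5]$.

We observe $m$ independent samples from each population. A sample is a multinomial vector $X$ of $N$ reads drawn from its own composition. Unequal depths can be reduced to a common $N$ by subsampling. Write
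$$
Q_{1,i}=\mathbb E P^\rho_i,\qquad Q_{2,i}=\mathbb EP_i,\qquad R_i=Q_{1,i}-Q_{2,i},
$$
and assume throughout that $Q_{2,i}>0$. The unchanged set is $I_0=\{i:\rho_i=1\}$, and we test $H_{i,0}:\rho_i=1$ for each $i$.

### 2.2 What Mean Proportions Determine

A reference set in the sense of Wang (2023) is a set on which $Q_{1,i}/Q_{2,i}$ is constant. The largest one need not be $I_0$.

**Example 1.** Let $\rho=(4,1,1,1,1)$, and let $P$ equal $(\frac13,\frac23,0,0,0)$ or $(0,\frac13,\frac29,\frac29,\frac29)$ with equal probability. Then $Q_1/Q_2=(2,\frac23,1,1,1)$. The set $\{3,4,5\}$ is a majority reference set, so the noiseless RDB test reports components 1 and 2. Only component 1 has changed. A homogeneous population with $\rho=(2,\frac23,1,1,1)$ produces the same means.

The next theorem describes this ambiguity completely.

**Theorem 1.** *Let $Q_1,Q_2$ be positive probability vectors and let $I\subset[d]$. There is a model (1) with these mean proportions and with $I_0=I$ if and only if*
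$$
\sum_{i\in I}|R_i|\le\sum_{i\notin I}|R_i|. \tag{2}
$$

Suppose that we know only the means and that $|I_0|>d/2$. Then $H_{i,0}$ cannot be excluded whenever some minority of the other components carries half of $\sum_l|R_l|$. This limits every method whose target is a function of $(Q_1,Q_2)$.

The construction behind Theorem 1 may need large fold changes. From now on we fix $\lambda>1$ and put $J=[1/\lambda,\lambda]$. Components must also occur together: if they split into two blocks that never share an individual, rescaling $\rho$ on one block has no observable effect. Let
$$
K_{il}=\mathbb E(P_iP_l)/\mathbb E(P_i).
$$
This is the probability that the second read of a baseline sample is $l$, given that the first is $i$. For $0<\gamma\le1$, let $\mathcal C(\lambda,\gamma)$ be the class of models with
$$
\rho\in J^d,\qquad |I_0|>d/2,\qquad \sum_l\min(K_{il},K_{i'l})\ge\gamma\quad\text{for all }i,i'. \tag{3}
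$$
The last requirement is Dobrushin's ergodicity condition for $K$. It holds, for instance, if one component makes up a fraction $\gamma$ or more of every individual. Example 1 satisfies it with $\gamma=1/3$.

### 2.3 Existing Methods

Log-ratio methods (Mandal et al., 2015; Lin and Peddada, 2020; Zhou et al., 2022) have the right target in (1) when compositions are positive and observed exactly. They need a separate treatment of zeros. Brill et al. (2022) handle zeros and heterogeneity by subsampling reads, given a valid reference set.

Hu et al. (2022) and Clausen and Willis (2024) accept zeros by modelling the means of the observed counts. Hopkins et al. (2025) identify centred fold changes nonparametrically when the sampling scale is conditionally independent of abundance. Under multinomial sampling that scale is $N/\sum_iA_i$, so their assumption generally fails here. The FWER theorem of Wang (2023) concerns the mean-based hypothesis and is not contradicted by Example 1. It is asymptotic and assumes weak dependence and $O(\sqrt d)$ differential components.

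The mechanism in Example 1 is known. McLaren et al. (2019) show that the effect of a multiplicative distortion on a proportion depends on the rest of the sample. Neuhaus et al. (1991) study the related gap between marginal and cluster-specific odds ratios.

The closest identification results come from logit panels. Chernozhukov et al. (2013) and Davezies et al. (2021) obtain bounds on average effects that shrink exponentially with panel length, the latter using Chebyshev approximation. Dhaene and Weidner (2023) develop approximately valid moment conditions. In logit panels the coefficients themselves are identified from variation within individuals. Here each individual is seen in one condition only, and the coefficient vector, of arbitrary dimension, is the partially identified object.

Our method borrows three further ideas. The identity (4) below is a form of bridge sampling (Bennett, 1976; Meng and Wong, 1996). Berry et al. (1995) invert mean shares by a contraction when the mixing law is given. The sample version uses medians of means (see Lugosi and Mendelson, 2019).

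## 3 Reweighted Differential Abundance Test

### 3.1 Infinite Sample Size

Suppose first that both count distributions are known. Equivalently, we know the expectation of every polynomial of degree at most $N$ in $P$, and likewise in $P^\rho$.

Since $\langle1/\rho,P^\rho\rangle=1/\langle\rho,P\rangle$, any function with $F(1/u)=uF(u)$ satisfies
$$
P_i^\rho F(\langle1/\rho,P^\rho\rangle)=\rho_iP_iF(\langle\rho,P\rangle). \tag{4}
$$
Thus $\rho_i$ is a ratio of weighted mean proportions, whatever $\Pi$ is. However, the weights depend on $\rho$, and no nonzero polynomial satisfies the functional equation.

We address the second difficulty first. Put
$$
n=N-1,\qquad\sigma^2=\frac{(\lambda-1)^2}{4\lambda},\qquad\theta=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.
$$
Approximating the solution $1/(1+u)$ by a polynomial on $J$ gives an error of order $\theta^N$. The exponent can be doubled by approximating only the functional equation. With $L_n$ the Legendre polynomial, define
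$$
f(u)=\int_0^1W\{(1-x)(1-ux)\}\,dx,\qquad W(w)=L_n(1+2w/\sigma^2)/Z, \tag{5}
$$
where $Z$ makes $\int_0^1W=1$. The polynomial $f$ has degree at most $n$. For each $r\in J^d$, the count distributions therefore determine
$$
G_{1,i}(r)=\mathbb E\{P^\rho_if(\langle1/r,P^\rho\rangle)\},\qquad G_{2,i}(r)=\mathbb E\{P_if(\langle r,P\rangle)\}.
$$

We address the first difficulty by iteration. Start at $r^{(0)}=(1,\ldots,1)$ and repeat the following steps for $t=0,1,\ldots$. All medians are lower medians.

(a) Set $T_i=G_{1,i}(r^{(t)})/G_{2,i}(r^{(t)})$ if both terms are positive, and $T_i=1$ otherwise.

(b) Divide every $T_i$ by the median of $T_1,\ldots,T_d$.

(c) Let $r_i^{(t+1)}$ be the point of $J$ closest to the result.

In the first pass the weights are constant, so $T=Q_1/Q_2$.

**Theorem 2.** *Let $\lambda>1$, $0<\gamma\le1$ and $N\ge1$.*

*(i) For every model in $\mathcal C(\lambda,\gamma)$ and every $t\ge0$,*
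$$
\max_i\left|\log\frac{r^{(t)}_i}{\rho_i}\right|\le2\left(1-\frac{\gamma}{2\lambda^9}\right)^t\log\lambda+\frac{48\lambda^{10}}{\gamma}\sqrt N\theta^{2N-2}.
$$

*(ii) If $d\ge7$ and $\gamma\le1/6$, there are models $(\rho,\Pi)$ and $(\tilde\rho,\tilde\Pi)$ in $\mathcal C(\lambda,\gamma)$ that have the same count distribution in each population, while for some $i$*
$$
\rho_i=1\qquad\text{and}\qquad|\log\tilde\rho_i|\ge c\sqrt N\theta^{2N}.
$$
*Here $c>0$ depends only on $\lambda$.*

Models with the same count distributions have the same iterates. Their log fold changes therefore differ by at most twice the last term in (i), and (ii) shows that this order is attained. Under the conditions of (ii), no finite depth gives exact identification, but a small depth comes very close. For $\lambda=5$ and $N=20$, the ambiguity is below $10^{-6}/\gamma$ for every $d$.

### 3.2 Finite Sample Size

For a polynomial $p(u)=\sum_{j=0}^nc_ju^j$, define
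$$
\hat p(u_1,\ldots,u_n)=\sum_{j=0}^nc_j\binom nj^{-1}\sum_{S\subset[n],\,|S|=j}\ \prod_{s\in S}u_s.
$$
Given $a\in J^d$ and a sample with $X_i>0$, delete one read of component $i$ and let $l_1,\ldots,l_n$ be the remaining reads. Set
$$
Y_i(a)=\frac{X_i}{N}\hat f(a_{l_1},\ldots,a_{l_n}),
$$
and set $Y_i(a)=0$ if $X_i=0$. Reads are independent given the composition, so $\mathbb E\{Y_i(a)\mid P\}=P_if(\langle a,P\rangle)$. No pseudo-count is needed.

If $\lambda<3+2\sqrt2\approx5.83$, then $\hat f$ is bounded uniformly in $N$ (Lemma 1), and we use (5). For larger $\lambda$ we take $W(w)=(w+\sigma^2)^n/Z$ in (5), again with $\int_0^1W=1$. The corresponding bias has order at most
$$
b_N=\begin{cases}\sqrt N\theta^{2N},&\lambda<3+2\sqrt2,\\ N\{(\lambda-1)/(\lambda+1)\}^{2N},&\lambda\ge3+2\sqrt2.\end{cases}
$$

Fix $\alpha\in(0,1)$, and let $M=\lceil8\log(4d/\alpha)\rceil$ and $H=\lfloor\{m/(2M)\}^{1/3}\rfloor$. Start at $r=(1,\ldots,1)$ and do the following for $h=H,H-1,\ldots,1$.

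(a) From each population take $hM$ blocks of $m_h=\lfloor m/(2Mh^3)\rfloor$ unused samples.

(b) Let $\hat G_{1,i}$ be the median of the block averages of $Y_i(1/r)$ in population 1. Define $\hat G_{2,i}$ in the same way from $Y_i(r)$ in population 2.

(c) Update $r$ as in Section 3.1, with $\hat G$ in place of $G$.

The final $r$ is the estimator $\hat\rho$. It uses at most $\sum_hm/(2h^2)<m$ samples per population and polynomially many arithmetic operations in $(m,N,d)$. Its only tuning inputs are $\lambda$ and $\alpha$.

### 3.3 Family-wise Error Rate Control

Let $Q_*$ be the $(\lfloor d/2\rfloor+1)$th largest of the values $Q_{2,i}$, $i\in I_0$, and define
$$
\epsilon(x)=\left\{\frac{\log(4d/\alpha)}m\left(1+\frac1{Nx}\right)\right\}^{1/2}.
$$

**Theorem 3.** *Consider a model in $\mathcal C(\lambda,\gamma)$ with $\mathbb EP_i^2\le VQ_{2,i}^2$ for all $i$. There is a constant $C_0$, depending only on $(\lambda,\gamma,V)$, such that with probability at least $1-\alpha$,*
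$$
\left|\log\frac{\hat\rho_i}{\rho_i}\right|\le C_0\left[\epsilon\{\min(Q_{2,i},Q_*)\}+b_N\right]\qquad\text{for all }i\in[d].
$$

The bound for component $i$ depends on the other mean proportions only through $Q_*$. Components rarer than $Q_*$ do not affect it.

Let $\mathcal C(\lambda,\gamma,V,q)$ consist of the models in Theorem 3 with $\min_iQ_{2,i}\ge q$. Define
$$
\hat I_1=\{i:|\log\hat\rho_i|>\tau\},\qquad\tau=C_0\{\epsilon(q)+b_N\}. \tag{6}
$$
By Theorem 3, $\mathbb P(\hat I_1\cap I_0\ne\emptyset)\le\alpha$ throughout this class, for all $m$, $N$ and $d$.

### 3.4 Power Analysis

On the event in Theorem 3, the set $\hat I_1$ contains every component with $|\log\rho_i|>2\tau$. The next result bounds what any test can do.

**Theorem 4.** *Let $d\ge9$, $\gamma\le1/6$, $V\ge8$, $0<q\le1/(16d)$ and $\alpha\le1/4$. Suppose that a test has FWER at most $\alpha$ throughout $\mathcal C(\lambda,\gamma,V,q)$. Then under some model in this class it misses, with probability at least $1/2$, a component with*
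$$
|\log\rho_i|\ge c\left[\min\left\{1,\sqrt{\frac{\log d}m\Big(1+\frac1{Nq}\Big)}\right\}+\sqrt N\theta^{2N}\,\mathbf 1\{16Nq\le1\}\right],
$$
*where $c>0$ depends only on $\lambda$.*

Fix $\alpha$, and assume the conditions of Theorem 4 and $\epsilon(q)\le1$. The threshold (6) then has the minimax order in two regimes. In the first, $\lambda$ is arbitrary and $N\ge C\log m$ for a large enough $C=C(\lambda)$, so that the order is $\epsilon(q)$. In the second, $\lambda<3+2\sqrt2$ and $16Nq\le1$, so that the class allows components whose counts are mostly zero. At every such depth the order is
$$
\sqrt{\frac{\log d}{mNq}}+\sqrt N\theta^{2N}.
$$

## 4 Concluding Remarks

Mean proportions are exactly what one read per sample reveals. Further reads show which components occur together. Under (3), this information removes the ambiguity at an exponential rate, long before the depth is large enough to eliminate zeros.

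Several limits remain. The fold changes are common to all individuals, and we do not treat covariates. The threshold (6) needs bounds on $\gamma$, $V$ and $q$, and its constant is conservative. We have not studied practical calibration or numerical performance. For $\lambda\ge3+2\sqrt2$, Theorem 2 gives the exact order of identification, but we have not determined the finite-sample minimax rate when $N<C\log m$. That rate is also open when $N<C\log m$ and $16Nq>1$.

## Appendix

### A.1 Notation

Both choices of $W$ have nonnegative coefficients; for the Legendre choice see (9). For $a,b>0$, define
$$
B(a,b)=\int_0^{1/\max(a,b)}W\{(1-ax)(1-bx)\}\,dx,\qquad F(u)=B(u,1).
$$
The function $B$ is positive, symmetric and nonincreasing in each argument, and $B(sa,sb)=B(a,b)/s$ for $s>0$.

Let $T^*_i(r)$ be the ratio $G_{1,i}(r)/G_{2,i}(r)$ computed with $F$ in place of $f$. Put $\Lambda=2\lambda^9$ and $\eta=\gamma/\Lambda$. Let
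$$
\beta=2\lambda\sqrt N\theta^{2n}\qquad\text{or}\qquad\beta=2\lambda N\left(\frac{\lambda-1}{\lambda+1}\right)^{2n}
$$
for the Legendre and power choices of $W$, respectively. If $\beta\le1/2$, Lemma 1 shows that $G_{1,i}(r)$ and $G_{2,i}(r)$ are positive and that
$$
\left|\log\frac{G_{1,i}(r)}{G_{2,i}(r)}-\log T_i^*(r)\right|\le\log\frac{1+\beta}{1-\beta}\le3\beta. \tag{7}
$$

Call $r\in J^d$ *$(\omega,e)$-accurate* if some closed interval of length at most $\omega$ contains $0$ and lies within distance $e_i$ of $\log(r_i/\rho_i)$ for every $i$. This implies $|\log(r_i/\rho_i)|\le\omega+e_i$. The starting vector is $(2\log\lambda,0)$-accurate, and every $r\in J^d$ is $(4\log\lambda,0)$-accurate.

We write $\operatorname{osc}$ for maximum minus minimum, and $\mathbf e_i$ for the $i$th vertex of the simplex.

### A.2 Proof of Theorem 1

*Necessity.* Let $U=\{i:\rho_i>1\}$ and $D=\{i:\rho_i<1\}$. Fix $P$, and write $\Delta_i=P_i^\rho-P_i$ and $\Delta(S)=\sum_{i\in S}\Delta_i$. Note that $\Delta([d])=0$.

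If $\langle\rho,P\rangle\le1$, then $\Delta_i\ge0$ on $I\cup U$, so
$$
\sum_{i\in I}|\Delta_i|=-\Delta(U)-\Delta(D)\le\Delta(U)-\Delta(D).
$$
If $\langle\rho,P\rangle\ge1$, then $\Delta_i\le0$ on $I\cup D$, so
$$
\sum_{i\in I}|\Delta_i|=\Delta(U)+\Delta(D)\le\Delta(U)-\Delta(D).
$$
Taking expectations gives $\sum_{i\in I}|R_i|\le\sum_{i\in U}R_i-\sum_{i\in D}R_i$, which implies (2).

*Sufficiency.* Let $R_i^+$ and $R_i^-$ be the positive and negative parts of $R_i$. Since $\sum_iR_i=0$, condition (2) is equivalent to $\sum_{i\in I}R_i^-\le\sum_{l\notin I}R_l^+$. Hence there are numbers $t_{il}\ge0$ with row sums $R_i^-$ and column sums $R_l^+$ such that $t_{il}=0$ whenever $i,l\in I$. To find them, first assign the losses inside $I$ to gains outside $I$, and then assign the remaining losses arbitrarily.

For $L>1$, put $\rho_i=1$ on $I$. Outside $I$, put $\rho_i=L$ if $R_i\ge0$ and $\rho_i=1/L$ otherwise. Whenever $t_{il}>0$, we have $\rho_l/\rho_i\ge L$. For each such pair let
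$$
a_{il}=\frac{t_{il}}{\sqrt{\rho_l/\rho_i}-1},
$$
and give probability $t_{il}+2a_{il}$ to the composition proportional to $(t_{il}+a_{il})\mathbf e_i+a_{il}\mathbf e_l$. Its image under (1) is proportional to $a_{il}\mathbf e_i+(t_{il}+a_{il})\mathbf e_l$. This atom therefore moves mean mass $t_{il}$ from $i$ to $l$.

As $L\to\infty$, the total contribution of these atoms to $\mathbb EP_i$ tends to $R_i^-<Q_{2,i}$. For large $L$ we can thus add an atom at each vertex so that $\mathbb EP=Q_2$. The total probability is then one. Vertices are fixed by (1), so $\mathbb EP^\rho=Q_2+R=Q_1$. ∎

### A.3 Proof of Theorem 2

*Part (i).* The last term of the bound equals $12\beta/\eta$. If $\beta>1/2$, it exceeds $2\log\lambda$ and the claim is trivial. Otherwise, (7) and Lemma 3 show by induction that $r^{(t)}$ is $(\omega_t,3\beta)$-accurate, with
$$
\omega_0=2\log\lambda,\qquad\omega_{t+1}=(1-\eta)\omega_t+9\beta.
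$$
The error is at most $\omega_t+3\beta\le2(1-\eta)^t\log\lambda+12\beta/\eta$.

*Part (ii).* Constants in this proof depend only on $\lambda$. Let $\varepsilon=c\sqrt N\theta^{2N}$, with $c$ small enough that $\varepsilon\le\log\lambda$ for all $N$. Take
$$
\rho=(1/\lambda,\lambda,1,1,\ldots,1),\qquad\tilde\rho=(1/\lambda,\lambda e^{-\varepsilon},e^{-\varepsilon},1,\ldots,1).
$$
Both vectors lie in $J^d$ and have at least $d-3>d/2$ entries equal to one. With $\delta=1/(2N)$, define
$$
b=(1-\delta)\mathbf e_2+\delta\mathbf e_3,\qquad x(t)=(1-t)\mathbf e_1+tb,\qquad x_*=\frac{\mathbf e_1}2+\frac1{2(d-3)}\sum_{i\ge4}\mathbf e_i.
$$
For a probability measure $\nu$ on $[0,1]$, let $\Pi_\nu$ give mass $1/2$ to $x_*$, mass $1/4$ to $x(1/2)$, and mass $1/4$ to $x(t)$ with $t\sim\nu$.

We first check (3). The variable $P_2+P_3$ has mean in $[1/8,3/8]$, and $\mathbb E\{P_1(P_2+P_3)\}\ge1/16$. Thus $K_{21}=K_{31}\ge1/6$. Also $K_{11}\ge\mathbb EP_1\ge3/8$, and $K_{i1}=1/2$ for $i\ge4$. So (3) holds for every $\nu$. Using $\mathbb EY^2\le\mathbb EY$ for $Y=P_1$ and $Y=P_2+P_3$, and direct calculation for $i\ge4$, we also obtain
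$$
\mathbb EP_i^2\le8Q_{2,i}^2,\qquad Q_{2,i}\ge\frac1{16\max(d,N)}\qquad\text{for all }i. \tag{8}
$$

Next we describe the count distributions. Put
$$
\kappa=\lambda\{\lambda(1-\delta)+\delta\},\qquad\tilde\kappa=\kappa e^{-\varepsilon},\qquad\psi_\kappa(t)=\frac{\kappa t}{1-t+\kappa t}.
$$
Then $x_*^\rho=x_*^{\tilde\rho}$, $b^\rho=b^{\tilde\rho}$, and
$$
x(t)^\rho=\{1-\psi_\kappa(t)\}\mathbf e_1+\psi_\kappa(t)b^\rho.
$$
The same formula holds for $\tilde\rho$ with $\tilde\kappa$. Let
$$
v(t)=\big(t,\ldots,t^N,\psi_\kappa(t),\ldots,\psi_\kappa(t)^N\big),
$$
and define $\tilde v$ using $\tilde\kappa$. Multinomial probabilities are polynomials of degree $N$ in the composition. It therefore suffices to find $\nu$ and $\tilde\nu$ with
$$
v(1/2)+\int v\,d\nu=\tilde v(1/2)+\int\tilde v\,d\tilde\nu.
$$

Suppose that no such pair exists. The two sides range over disjoint compact convex sets, which can be strictly separated. Hence there are polynomials $p_1,p_2$ of degree at most $N$ for which $\phi=p_2+p_1\circ\psi_\kappa$ and $\tilde\phi=p_2+p_1\circ\psi_{\tilde\kappa}$ satisfy
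$$
\phi(1/2)+\min\phi>\tilde\phi(1/2)+\max\tilde\phi,
$$
with extrema over $[0,1]$. It follows that $\operatorname{osc}\phi<2\max|\phi-\tilde\phi|$.

Now put $\mu=\sqrt\kappa$ and $u=\mu/(1-t+\kappa t)$, which ranges over $[1/\mu,\mu]$. Then $t$ is affine in $1/u$, and $\psi_\kappa(t)=(\mu-u)/(\mu-1/\mu)$. So $\phi$ is a Laurent polynomial in $u$ whose positive powers come only from $p_1$. Applying Lemma 4 to $\phi-\min\phi$ gives
$$
\max_{[0,1]}|p_1'|\le CN^{-1/2}\theta_\mu^{-2N}\operatorname{osc}\phi.
$$
Here $\sqrt{\lambda(\lambda+1)/2}\le\mu\le\lambda$ and $\lambda-\mu\le C/N$, so $\theta_\mu^{-2N}\le C\theta^{-2N}$. The derivative of $\psi_\kappa$ with respect to $\log\kappa$ is $\psi_\kappa(1-\psi_\kappa)\le1/4$. Therefore
$$
\max|\phi-\tilde\phi|\le\frac\varepsilon4\max_{[0,1]}|p_1'|\le Cc\operatorname{osc}\phi.
$$
This is a contradiction once $Cc\le1/2$. The models $(\rho,\Pi_\nu)$ and $(\tilde\rho,\Pi_{\tilde\nu})$ prove the claim with $i=3$. ∎

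### A.4 Proof of Theorem 3

Constants here depend only on $(\lambda,\gamma,V)$. Write $Q_i=Q_{2,i}$. Since $\beta\le Cb_N$ and the error never exceeds $2\log\lambda$, we may assume $\beta\le1/2$.

We have $\lambda^{-2}P_i\le P_i^\rho\le\lambda^2P_i$. By Lemma 1, for $k=1,2$ and every $r\in J^d$,
$$
G_{k,i}(r)\ge cQ_i,\qquad\mathbb EY_i^2\le C\,\mathbb E(X_i/N)^2\le C(Q_i^2+Q_i/N),
$$
where $Y_i$ is the statistic used in population $k$.

Condition on the rounds preceding round $h$, which fixes $r$. By Chebyshev's inequality, a block average misses $G_{k,i}(r)$ by more than $2(\mathbb EY_i^2/m_h)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-hM/8}\le\{\alpha/(4d)\}^h$. These probabilities sum over $(k,i,h)$ to at most $\alpha$. Since $m_h\ge m/(4Mh^3)$, with probability at least $1-\alpha$ we have in every round
$$
\left|\frac{\hat G_{k,i}}{G_{k,i}(r)}-1\right|\le\delta_h(Q_i),\qquad\text{where }\delta_h(x)=C_1h^{3/2}\epsilon(x).
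$$
We work on this event.

In round $h$, by (7), we may apply Lemma 3 with $e'_i=3\beta+3\delta_h(Q_i)$ if $\delta_h(Q_i)\le1/2$, and $e_i'=\infty$ otherwise. In both cases
$$
\min(e_i',2\log\lambda)\le e_{h,i}:=C_2\{\beta+h^{3/2}\epsilon(Q_i)\}.
$$
By the Cauchy–Schwarz inequality, $K_{il}\le VQ_l$. By Jensen's inequality and $Q_*\le2/d$,
$$
\sum_lQ_l\,\epsilon(Q_l)\le\epsilon(1/d)\le\sqrt2\,\epsilon(Q_*).
$$
The matrix $S$ of Lemma 2 thus satisfies $\sum_lS_{il}e_{h+1,l}\le C\{\beta+h^{3/2}\epsilon(Q_*)\}$.

We claim that the output of round $h$ is $(\omega_h,e_h)$-accurate, where
$$
\omega_{H+1}=2\log\lambda,\qquad\omega_h=(1-\eta)\omega_{h+1}+C_3\{\beta+h^{3/2}\epsilon(Q_*)\}.
$$
If $\delta_h(Q_*)\le1/2$, this follows inductively from Lemma 3 with $e'_*=3\beta+3\delta_h(Q_*)$. Otherwise $\omega_h\ge4\log\lambda$ for large enough $C_3$, and the claim is automatic.

The series $\sum_h(1-\eta)^{h-1}h^{3/2}$ converges, so
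$$
\omega_1\le2(1-\eta)^H\log\lambda+C\{\beta+\epsilon(Q_*)\}.
$$
Finally,
$$
(1-\eta)^H\le C(H+1)^{-3/2}\le C\sqrt{2M/m}\le C\epsilon(Q_*),
$$
including when $H=0$. The theorem follows from $|\log(\hat\rho_i/\rho_i)|\le\omega_1+e_{1,i}$. ∎

### A.5 Proof of Theorem 4

We give three constructions and use the one with the largest effect. In the first two, the null model has $\rho=(1,\ldots,1)$. For $i\le d-1$, the $i$th alternative changes $\rho_i$ to $1+a$, where $0<a\le a_0=\min(\lambda-1,1/2)$. Let $\ell_i$ be its likelihood ratio against the null.

First let the $A_i$ be independent standard exponential variables. Then $Q_{2,i}=1/d$, $\mathbb EP_i^2\le2/d^2$ and $K_{il}\ge1/(d+1)$, so these models belong to the class. Reveal the absolute abundances as well as the counts. Under the null,
$$
\mathbb E\ell_i\ell_l=1\quad(i\ne l),\qquad\mathbb E\ell_i^2=(1-a^2)^{-m}\le e^{2ma^2}.
$$
Take $a^2=\min\{a_0^2,\log d/(4m)\}$.

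Second, let $P=(q,\ldots,q,1-(d-1)q)$ be deterministic. All rows of $K$ are equal, and these models also belong to the class. Population 1 supplies $mN$ independent reads, so under the null
$$
\mathbb E\ell_i\ell_l=\left\{\frac{1+2aq}{(1+aq)^2}\right\}^{mN}\le1\quad(i\ne l),\qquad\mathbb E\ell_i^2\le(1+a^2q)^{mN}.
$$
Take $a^2=\min\{a_0^2,\log d/(4mNq)\}$.

In either case $\mathbb E\ell_i^2\le\sqrt d$. The uniform mixture of the alternatives therefore has chi-squared divergence at most $(\sqrt d-1)/(d-1)\le1/4$ from the null. The total variation distance is then at most $1/4$. Under the mixture, the test makes any rejection with probability at most $\alpha+1/4\le1/2$. Hence under some alternative it misses the changed component with probability at least $1/2$. That component has $\log\rho_i\ge a/2$.

Third, suppose that $16Nq\le1$. By (8), both models in the proof of Theorem 2(ii) belong to the class. Their data have the same distribution, so the test rejects component 3 with probability at most $\alpha$ under both. ∎

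### A.6 Technical Lemmas

**Lemma 1.** *For either choice of $W$ and every $u\in J$,*
$$
1/(1+u)\le F(u)\le1,\qquad|f(u)/F(u)-1|\le\beta.
$$
*For the choice of $W$ made in Section 3.2, $|\hat f|$ is bounded on $J^n$ by a constant depending only on $\lambda$.*

*Proof.* On the range of integration defining $F$,
$$
1-(1+u)x\le(1-x)(1-ux)\le1-x.
$$
The function $W$ is nondecreasing on $[0,1]$ and integrates to one. The bounds on $F$ follow, the lower one by integrating only up to $1/(1+u)$.

If $u\le1$, then $f(u)=F(u)$. For $u>1$, put $y=(u-1)/\sqrt u\le2\sigma$. The substitution $x=1/u+(1-1/u)s$ gives
$$
f(u)-F(u)=\frac y{\sqrt u}\int_0^1W\{-y^2s(1-s)\}\,ds.
$$

For the Legendre choice we use two classical expansions (Szegő, 1975):
$$
L_n(1+2z)=\sum_{j=0}^n\frac{(n+j)!}{(n-j)!\,j!^2}z^j,\qquad L_n(\cosh\xi)=\sum_{j=0}^ng_jg_{n-j}e^{(n-2j)\xi}, \tag{9}
$$
where $g_j=4^{-j}\binom{2j}j$. Write $y=2\sigma\sin a$. Termwise integration and the multiple-angle formula for the sine give
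$$
f(u)-F(u)=\frac\sigma{Z\sqrt u}\sum_{j=0}^n\frac{(-1)^j(n+j)!}{(n-j)!\,(2j+1)!}(2\sin a)^{2j+1}=\frac{2\sigma\sin\{(2n+1)a\}}{(2n+1)Z\sqrt u}.
$$
Since $2\sigma(1+u)/\sqrt u\le\lambda-1/\lambda$, we get $|f/F-1|\le\lambda/(NZ)$. The first expansion in (9) has nonnegative coefficients, so $NZ\ge L_n(1+2/\sigma^2)$. Moreover, $1+2/\sigma^2=\cosh\xi$ with $e^\xi=\theta^{-2}$. The second expansion gives
$$
NZ\ge g_n\theta^{-2n}\ge\frac{\theta^{-2n}}{2\sqrt N},
$$
which proves the bound.

For the power choice, $NZ=(1+\sigma^2)^N-\sigma^{2N}\ge(1+\sigma^2)^n$. The argument $-y^2s(1-s)$ lies in $[-\sigma^2,0]$, and $y/\sqrt u\le1$. Hence
$$
0\le f(u)-F(u)\le W(0)\le N\left(\frac{\lambda-1}{\lambda+1}\right)^{2n}.
$$
The bound follows from $F\ge1/(2\lambda)$.

Finally,
$$
\hat f(u_1,\ldots,u_n)=\int_0^1\hat W(w_1,\ldots,w_n)\,dx,\qquad w_j=(1-x)(1-u_jx)\in[-\sigma^2,1-x].
$$
Indeed, both sides are symmetric and affine in each $u_j$, and they agree on the diagonal.

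For the Legendre choice, nonnegativity of the coefficients gives $|\hat W|\le W(1-x)+W(\sigma^2)$. When $\lambda<3+2\sqrt2$, we have $\sigma<1$ and $(1-\sigma^2)W(\sigma^2)\le\int_0^1W=1$. Thus $|\hat f|\le1+1/(1-\sigma^2)$. For the power choice, $\hat W=\prod_j(w_j+\sigma^2)/Z$ lies in $[0,W(1-x)]$, so $0\le\hat f\le1$. ∎

**Lemma 2.** *For $\rho,r\in J^d$, there is a stochastic matrix $S$ with $K_{il}/\Lambda\le S_{il}\le\Lambda K_{il}$ such that*
$$
\log\frac{T_i^*(r)}{\rho_i}=\sum_lS_{il}\log\frac{r_l}{\rho_l}\qquad\text{for all }i.
$$

*Proof.* Put $z=r/\rho\in[\lambda^{-2},\lambda^2]^d$. Symmetry and homogeneity of $B$ give
$$
P_i^\rho F(\langle1/r,P^\rho\rangle)=\rho_iP_i\,B(\langle\rho,P\rangle,\langle1/z,P\rangle).
$$
Let $a_1=\langle r,P\rangle/\langle\rho,P\rangle$ and $a_2=1/\langle1/z,P\rangle$. The two arguments of $B$ above are $\langle r,P\rangle/a_1$ and $1/a_2$. By monotonicity and homogeneity,
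$$
D(P):=\frac{B(\langle\rho,P\rangle,\langle1/z,P\rangle)}{F(\langle r,P\rangle)}
$$
lies between $a_1$ and $a_2$.

Now $a_1=\langle z,P^\rho\rangle$ and $a_2=\langle z,P^{1/z}\rangle$. Hence $D(P)=\langle z,w(P)\rangle$ for a measurable convex combination $w(P)$ of $P^\rho$ and $P^{1/z}$. This probability vector satisfies $\lambda^{-4}P_l\le w_l(P)\le\lambda^4P_l$. Therefore
$$
\frac{T_i^*(r)}{\rho_i}=\sum_lS'_{il}z_l,\qquad S'_{il}=\frac{\mathbb E\{P_iF(\langle r,P\rangle)w_l(P)\}}{\mathbb E\{P_iF(\langle r,P\rangle)\}}.
$$
The matrix $S'$ is stochastic. Since $1/(2\lambda)\le F\le1$ on $J$, its entries are within a factor $2\lambda^5$ of those of $K$.

Integrating the derivative of $s\mapsto\log\sum_lS'_{il}z_l^s$ over $[0,1]$ proves the identity, with
$$
S_{il}=\int_0^1\frac{S'_{il}z_l^s}{\sum_jS'_{ij}z_j^s}\,ds.
$$
This matrix is stochastic, and its entries are within a factor $\lambda^4$ of those of $S'$. ∎

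**Lemma 3.** *Assume (3). Let $r$ be $(\omega,e)$-accurate, and let $S$ be the matrix of Lemma 2. Suppose that $T\in(0,\infty)^d$ satisfies $|\log T_i-\log T_i^*(r)|\le e_i'\le\infty$, and that $e'_i\le e'_*<\infty$ for more than $d/2$ indices in $I_0$. Then steps (b) and (c) of Section 3.1 produce an $(\omega',\min(e',2\log\lambda))$-accurate vector, where*
$$
\omega'=(1-\eta)\omega+2\max_i\sum_lS_{il}e_l+e_*'.
$$

*Proof.* Write $\log(r/\rho)=\zeta+\zeta'$, with $\operatorname{osc}\zeta\le\omega$ and $|\zeta'_l|\le e_l$. By (3) and Lemma 2, any two rows of $S$ share mass at least $\eta$. Cancelling this common mass gives $\operatorname{osc}(S\zeta)\le(1-\eta)\omega$. So all the numbers $\log\{T_i^*(r)/\rho_i\}$ lie in an interval $U$ of length at most $\omega'-e_*'$.

More than half of the values $\log T_i$ lie within $e_*'$ of $U$, and hence so does their median $a$. The smallest interval $U'$ containing $U-a$ and $0$ has length at most $\omega'$. Each $\log(T_i/\rho_i)-a$ lies within $e_i'$ of $U'$.

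Because $\rho_i\in J$, step (c) moves this number towards $0$ without crossing it. This cannot increase its distance from $U'$, and it leaves the number within $2\log\lambda$ of $0$. ∎

**Lemma 4.** *Let $\mu>1$, $J_\mu=[1/\mu,\mu]$ and $\theta_\mu=(\sqrt\mu-1)/(\sqrt\mu+1)$. For $\phi(u)=\sum_{j=-N}^Nc_ju^j$, put $\phi_+(u)=\sum_{j=1}^Nc_ju^j$. Then*
$$
\max_{J_\mu}|\phi_+'|\le CN^{-1/2}\theta_\mu^{-2N}\max_{J_\mu}|\phi|,
$$
*where $C$ is uniform for $\mu$ in compact subsets of $(1,\infty)$.*

*Proof.* Assume $\max_{J_\mu}|\phi|=1$, and let $\sigma_\mu^2=(\mu-1)^2/(4\mu)$. For complex $z$, put
$$
s(z)=\frac{(z-1)^2}{2\sigma_\mu^2z}-1.
$$
Then $s(z)\in[-1,1]$ exactly when $z\in J_\mu$. Off $J_\mu$, define $\Phi=s+\sqrt{s^2-1}$ by the branch with $|\Phi|>1$. This function is meromorphic on the Riemann sphere minus $J_\mu$, with simple poles at $0$ and $\infty$. Its modulus tends to one at $J_\mu$. The maximum principle applied to $\phi/\Phi^N$ gives $|\phi|\le|\Phi|^N$.

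For $0\le t\le2\pi$,
$$
\log|\Phi(e^{\mathrm it})|=2\operatorname{arsinh}\frac{\sin(t/2)}{\sigma_\mu}\le2\log\frac1{\theta_\mu}-c(t-\pi)^2.
$$
Here we used $\operatorname{arsinh}(1/\sigma_\mu)=\log(1/\theta_\mu)$ and $1-\sin(t/2)\ge(t-\pi)^2/\pi^2$.

By continuity, choose $h>0$ so that $|\Phi|\le1/\theta_\mu$ within distance $h$ of $J_\mu$. Let $\Gamma$ be the boundary of the union of the open unit disc and the open $h$-neighbourhood of $J_\mu$. This curve has bounded length, encloses $0$ and $J_\mu$, and stays at distance at least $h$ from $J_\mu$.

For $u\in J_\mu$, Cauchy's formula gives
$$
\phi_+'(u)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\phi(z)}{(z-u)^2}\,dz.
$$
The terms with $j\le0$ contribute nothing, since their integrands are holomorphic outside $\Gamma$ and are $O(|z|^{-2})$ at infinity. Every point of $\Gamma$ lies on the unit circle or at distance $h$ from $J_\mu$. Therefore
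$$
|\phi_+'(u)|\le C\left\{\theta_\mu^{-2N}\int_0^{2\pi}e^{-cN(t-\pi)^2}dt+\theta_\mu^{-N}\right\}\le CN^{-1/2}\theta_\mu^{-2N}.
$$
The constants $c$ and $h$ can be chosen uniformly for $\mu$ in a compact subset of $(1,\infty)$. ∎
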